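\documentclass[12pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Small deviations of the least singular value and the determinant
of Gaussian matrices\\ with dependent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be an $m\times n$ complex Gaussian matrix, $m\ge n$, circularly
symmetric about an arbitrary mean. Its entries may be dependent in any way,
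provided that $\Var(u^*Av)\ge1$ for all unit vectors $u,v$. We prove that the
least singular value of $A$ stochastically dominates that of the matrix with
i.i.d.\ standard entries. If $A$ is also square and centered, then
$\P(|\det A|\le\eps)\le\eps^2/(n-1)!$, and the constant is best possible.
Under the same variance condition, real and noncentered square matrices satisfy
the corresponding determinant bound up to a factor of order $\log n$.
\end{abstract}

\section{Introduction and main results.}

This paper concerns the probability that a Gaussian matrix with dependent
entries is nearly singular. Motivated by expansions for third order
$V$-statistics \cite{BV}, Volodko \cite{Vol} considered centered real matrices
in which each diagonal entry has unit conditional variance given the preceding
rows and columns. She proved that in this class $\P(|\det A|\le\eps)$ is
largest for the diagonal matrix with independent entries, where it has order
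$\eps|\log\eps|^{n-1}$. She also observed that this bound is not sharp for the
matrix $G$ with i.i.d.\ standard entries. We look for a hypothesis on the
dependence under which $G$ itself is the worst case, for the determinant and
for the least singular value.

The sharp results known to us rest on independence. Edelman \cite{Ede} found
the law of the least singular value of $G$. Shifted matrices $B+G$ are treated
in \cite{Sni,SST,BKMS}; see also \cite{HSW}. By conditioning, these results
extend to matrices from which an independent copy of $G$ can be split off, that
is, to matrices whose full covariance operator is at least the identity. Other
bounds use independent columns \cite{AGLPT}, an algebraic expression in
independent matrices \cite{Han}, or control of the increments of the process
$u^*Av$ \cite{Gor}. We shall use only a lower bound for the variance of this
process.

Let $\K$ be $\R$ or $\C$. A standard Gaussian vector $Z$ in $\K^N$ has density
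$(2\pi)^{-N/2}e^{-|z|^2/2}$ if $\K=\R$, and $\pi^{-N}e^{-|z|^2}$ if $\K=\C$.
A \emph{real} or \emph{complex Gaussian matrix} is a matrix $A=A(Z)$, where
\[
  A(z)=B+L(z),\qquad L(z)=\sum_{k=1}^N z_kA_k ,
\]
and $B,A_1,\dots,A_N\in\K^{m\times n}$ are fixed. In particular, a complex
Gaussian matrix is circularly symmetric about its mean $B$. We always take
$m\ge n$ and write $s(M)=\min_{|v|=1}|Mv|$ for the least singular value of $M$.
The matrix $G$ has i.i.d.\ standard entries, and the same size and field as
$A$. Our hypothesis is
\begin{equation}\label{H}
  \sigma^2(u,v):=\Var(u^*Av)=\sum_{k=1}^N|u^*A_kv|^2\ge1
  \quad\text{for all unit } u\in\K^m,\ v\in\K^n .
\end{equation}

Condition \eqref{H} tests the covariance only on matrices of rank one, and so
it allows very strong dependence. It holds for the symmetric matrix
$(G+G^T)/\sqrt2$. By the restricted isometry property \cite{CP}, for each
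$\delta>0$ there are examples with $1\le\sigma^2\le1+\delta$ in which all $mn$
entries are linear functions of only $N\le C(\delta)(m+n)$ variables. The
condition is a quantitative form of Eisenbud's $1$-genericity \cite{Eis}. It is
also the lower half of the flatness assumption in \cite{AK}, where decay of
correlations and a bound for the least singular value are assumed in addition.
It neither implies nor follows from the hypothesis of \cite{Vol}.

Here is our main theorem.

\begin{thm}\label{main}
Let $A$ be an $m\times n$ complex Gaussian matrix with any mean, satisfying
\eqref{H}. Then for every $\eps>0$
\[
  \P(s(A)\le\eps)\le\P(s(G)\le\eps).
\]
In particular, if $m=n$, then $\P(s(A)\le\eps)\le1-e^{-n\eps^2}$.
\end{thm}

Thus every lower tail estimate for $s(G)$, at the hard edge or at the soft
edge, holds for $A$ with the same constants. No upper bound on the covariance
is needed.

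\begin{rem}\label{nec}
Equality holds for $A=G$. Moreover, no bound that is uniform in the mean is
possible without a condition like \eqref{H}. Indeed, let $A$ be any
$n\times n$ complex Gaussian matrix and let $\kappa$ be the minimum of
$\sigma^2(u,v)$ over unit vectors. Then
\[
  1-e^{-\eps^2/\kappa}\le\sup_{M\in\C^{n\times n}}\P(s(A+M)\le\eps)
  \le1-e^{-n\eps^2/\kappa},
\]
where both bounds are read as $1$ if $\kappa=0$.
\end{rem}

The proof of Theorem \ref{main} bounds the Gaussian measure of a tube around an
algebraic variety by counting the polynomials that vanish on the variety to
high order. For hypersurfaces this gives a polynomial analogue of
\v{S}id\'ak's inequality \cite{Sid}.

\begin{thm}\label{tube}
Let $X_1,\dots,X_r\subset\C^N$ be the zero sets of complex polynomials of
degrees $n_1,\dots,n_r\ge1$, and let $Z$ be standard Gaussian in $\C^N$. For
all $\eps_1,\dots,\eps_r>0$,
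\[
  \P\big(\dist(Z,X_i)\ge\eps_i \text{ for all } i\big)
  \ge\exp\Big(-\sum_{i=1}^r n_i\eps_i^2\Big).
\]
\end{thm}

Products of disjoint sets of coordinates give equality here.

We turn to determinants. Put $\beta=1$ and $c_n=2^{1-n/2}/\Gamma(n/2)$ in the
real case, and $\beta=2$ and $c_n=1/(n-1)!$ in the complex case. The
representation of $|\det G|$ as a product of independent chi variables gives
$\P(|\det G|\le\eps)\sim c_n\eps^\beta$ as $\eps\to0$.

\begin{thm}\label{det}
Let $A$ be an $n\times n$ Gaussian matrix satisfying \eqref{H}, and let
$\eps>0$.

{\rm(a)} If $A$ is real or complex, with any mean, then
\[
  \P(|\det A|\le\eps)\le5\log(9n)\,c_n\eps^\beta .
\]

{\rm(b)} If $A$ is complex and centered, then
\[
  \P(|\det A|\le\eps)\le\frac{\eps^2}{(n-1)!}.
\]
\end{thm}

The example $A=G$ shows that the constant in (b) is best possible, and that (a)
is sharp up to the factor $5\log(9n)$.

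The next result controls all the small singular values at once.

\begin{thm}\label{weg}
Let $A$ be an $n\times n$ complex Gaussian matrix with any mean, satisfying
\eqref{H}, and let $s_1,\dots,s_n$ be its singular values. For every $\eps>0$,
\[
  \E\Big(\sum_{j=1}^n\frac{\eps}{s_j^2+\eps^2}\Big)^2\le n .
\]
In particular, $\E\big(\#\{j:s_j\le\eps\}\big)^2\le4n\eps^2$.
\end{thm}

\begin{cor}\label{circ}
For each $n$ let $A^{(n)}$ be a centered $n\times n$ complex Gaussian matrix
satisfying \eqref{H}. Suppose that the average variance of its $n^2$ entries
tends to $1$. Then the empirical eigenvalue distribution of $n^{-1/2}A^{(n)}$
converges weakly, in probability, to the uniform law on the unit disc.
\end{cor}

\begin{rem}\label{real}
For the least singular value of a real matrix we prove less. If $A$ is an
$n\times n$ real Gaussian matrix with any mean, satisfying \eqref{H}, then
\[
  \P(s(A)\le\eps)\le\sqrt{2/\pi}\;n\eps\qquad(\eps>0).
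\]
For real $G$ the true order is $\sqrt n\,\eps$. We do not know whether
Theorem \ref{main} holds over $\R$, or whether the logarithm in
Theorem \ref{det}{\rm(a)} can be removed.
\end{rem}

Several ideas in the proofs come from elsewhere. Estimating condition numbers
through tubes goes back to Demmel \cite{Dem}. Exact volumes of thin tubes
around smooth complex varieties are given in \cite{Gray}. Klartag \cite{Kla}
proved a Gaussian tube inequality in the direction opposite to
Theorem \ref{tube}, and the existence of a point far from given zero sets is
studied in \cite{GKP}. The function $\rho_\lambda$ in Lemma \ref{fock} is a
partial Bergman density, whose decay near the vanishing locus is well known
\cite{Berman,RS}. The passage from partitions to Wishart eigenvalues is the
Meixner--Laguerre limit used by Johansson \cite{Joh}. Lemma \ref{poly} adapts
the interpolation proof of the Remez inequality, and Remark \ref{real} uses
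Kane's argument for Gaussian surface area \cite{Kane}.

\section{Proofs.}

We shall use the following consequence of \eqref{H} over both fields. Fix a
unit vector $v$ and define $R:\K^N\to\K^m$ by $Rh=L(h)v$. Then $RR^*$ is the
covariance matrix of $Av$, and \eqref{H} says that $RR^*\ge I$. Hence the
linear map $T_v=R^*(RR^*)^{-1}$ satisfies
\begin{equation}\label{T}
  L(T_vy)v=y,\qquad |T_vy|\le|y|\qquad(y\in\K^m),
\end{equation}
and $T_vR$ is the orthogonal projection onto $(\ker R)^\perp$.

\subsection{Proof of Theorems \ref{main} and \ref{tube}.}

A holomorphic function vanishes to order at least $a$ at a point if its Taylor
series there has no terms of degree less than $a$. Let $\mathcal P_j$ be the
space of complex polynomials on $\C^N$ of degree at most $j$, with
$\mathcal P_{-1}=\{0\}$.

\begin{lem}\label{fock}
Let $X_1,\dots,X_r\subset\C^N$ be nonempty sets and let
$\eps_1,\dots,\eps_r>0$. For each $\lambda\in\N$ let $V_\lambda$ be a linear
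space of polynomials which, for every $i$, vanish to order at least
$\lambda\eps_i^2$ at every point of $X_i$. Put
\[
  h_\lambda(j)=\dim(V_\lambda\cap\mathcal P_j)
   -\dim(V_\lambda\cap\mathcal P_{j-1}),\qquad q=\frac{\lambda}{1+\lambda}.
\]
Then
\begin{equation}\label{hilb}
  \P\big(\dist(Z,X_i)\ge\eps_i\text{ for all }i\big)
  \ge\limsup_{\lambda\to\infty}\,(1-q)^N\sum_{j\ge0}h_\lambda(j)q^j .
\end{equation}
\end{lem}

\begin{proof}
Consider the Hilbert space of entire functions with norm
\[
  \|F\|^2=\Big(\frac\lambda\pi\Big)^N\int_{\C^N}|F(z)|^2e^{-\lambda|z|^2}dz .
\]
The monomials $e_\alpha(z)=(\lambda^{|\alpha|}/\alpha!)^{1/2}z^\alpha$ form an
orthonormal basis of it. The Gram--Schmidt process gives an orthonormal system
$(F_l)$ in $V_\lambda$ which has exactly $h_\lambda(j)$ members of degree $j$,
for each $j$. Put
\[
  \rho_\lambda(z)=\sum_l|F_l(z)|^2e^{-\lambda|z|^2}.
\]

We first bound $\E\rho_\lambda(Z)$ from below. If
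$F=\sum_{|\alpha|\le j}b_\alpha e_\alpha$ has norm one, then
\[
  \E\big(|F(Z)|^2e^{-\lambda|Z|^2}\big)
  =\sum_\alpha|b_\alpha|^2\frac{\lambda^{|\alpha|}}{(1+\lambda)^{|\alpha|+N}}
  \ge(1-q)^Nq^j .
\]
Summing over the system, we get
\begin{equation}\label{low}
  \E\rho_\lambda(Z)\ge(1-q)^N\sum_jh_\lambda(j)q^j .
\end{equation}

Next we bound $\rho_\lambda$ from above. Fix $x\in X_i$ and set
\[
  F^x(w)=F(x+w)\exp\big(-\lambda x^*w-\lambda|x|^2/2\big).
\]
Since $|F^x(w)|^2e^{-\lambda|w|^2}=|F(x+w)|^2e^{-\lambda|x+w|^2}$, the map
$F\mapsto F^x$ is a linear isometry. So the functions $F_l^x$ are orthonormal.
They lie in the closed span of the $e_\alpha$ with
$|\alpha|\ge\lambda\eps_i^2$. Apply Bessel's inequality to the functional of
evaluation at $w$ on this span. It gives
\[
  \rho_\lambda(x+w)\le e^{-\lambda|w|^2}
   \sum_{|\alpha|\ge\lambda\eps_i^2}|e_\alpha(w)|^2
  =e^{-\lambda|w|^2}\sum_{j\ge\lambda\eps_i^2}\frac{(\lambda|w|^2)^j}{j!}.
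\]
The right side is the probability that a Poisson variable with mean
$\lambda|w|^2$ is at least $\lambda\eps_i^2$. It is at most $1$, and by
Chebyshev's inequality it tends to $0$ as $\lambda\to\infty$ if $|w|<\eps_i$.

Thus $\rho_\lambda\le1$ everywhere, and $\rho_\lambda(z)\to0$ whenever
$\dist(z,X_i)<\eps_i$ for some $i$. By dominated convergence,
$\limsup_\lambda\E\rho_\lambda(Z)$ does not exceed the left side of
\eqref{hilb}. Together with \eqref{low}, this proves the lemma.
\end{proof}

To obtain Theorem \ref{tube}, let $p_i$ be the polynomial of degree $n_i$
defining $X_i$, and put $k_i=\lceil\lambda\eps_i^2\rceil$. Let $V_\lambda$
consist of all polynomial multiples of $p_1^{k_1}\cdots p_r^{k_r}$. Then
\[
  (1-q)^N\sum_jh_\lambda(j)q^j=q^{\sum_ik_in_i}
  \longrightarrow\exp\Big(-\sum_in_i\eps_i^2\Big),
\]
and Lemma \ref{fock} applies.

We now prove Theorem \ref{main} in four steps.

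\medskip\noindent\emph{Step 1: reduction to a nondegenerate covariance.}
By right continuity of distribution functions, it suffices to prove
\begin{equation}\label{goal}
  \P(s(A)<\eps)\le\P(s(G)\le\eps)\qquad\text{for all }\eps>0 .
\end{equation}
If $G'$ is a copy of $G$ independent of $A$, then $A+\delta G'$ satisfies
\eqref{H} and has a nondegenerate covariance. By Fatou's lemma, \eqref{goal}
passes to the limit $\delta\to0$. We may therefore assume that $N=mn$ and that
$L:\C^N\to\C^{m\times n}$ is an isomorphism.

\medskip\noindent\emph{Step 2: passing to a tube.}
Let $X=\{z\in\C^N:\rank A(z)<n\}$. Given $z$, choose a unit vector $v$ with
$|A(z)v|=s(A(z))$, and put $h=-T_vA(z)v$. By \eqref{T}, we have $A(z+h)v=0$ and
$|h|\le s(A(z))$. Hence
\begin{equation}\label{EY}
  \dist(z,X)\le s(A(z)).
\end{equation}

\medskip\noindent\emph{Step 3: polynomials vanishing on $X$.}
We use Cauchy's decomposition (see \cite{DEP}) and Weyl's dimension formula, in
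the following form. The space of polynomials on $\C^{m\times n}$ is the direct
sum of spaces $W_\mu$, indexed by the integer sequences
$\mu_1\ge\dots\ge\mu_n\ge0$. Put $\mu_j=0$ for $j>n$, and let $\Delta_j$ denote
the leading $j\times j$ minor. Then $W_\mu$ is spanned by the polynomials
\[
  M\longmapsto\prod_{j=1}^n\Delta_j(PMQ)^{\mu_j-\mu_{j+1}},
  \qquad P\in GL_m(\C),\ Q\in GL_n(\C),
\]
which are homogeneous of degree $|\mu|=\sum_j\mu_j$, and
\[
  \dim W_\mu=d_m(\mu)d_n(\mu),\qquad
  d_r(\mu)=\prod_{1\le i<j\le r}\frac{\mu_i-\mu_j+j-i}{j-i}.
\]

The minor $\Delta_n(PMQ)$ vanishes when $\rank M<n$. So every element of
$W_\mu$ vanishes to order at least $\mu_n$ at every such $M$. The map
$z\mapsto A(z)$ is an affine isomorphism, and hence composition with it
preserves degrees and orders of vanishing. Therefore Lemma \ref{fock} applies
to the set $X$ and the spaces
\[
  V_\lambda=\Big\{z\mapsto F(A(z)):\
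   F\in\bigoplus_{\mu_n\ge\lambda\eps^2}W_\mu\Big\}.
\]
Using \eqref{EY}, we obtain
\begin{equation}\label{part}
  \P(s(A)\ge\eps)\ge\limsup_{\lambda\to\infty}\,(1-q)^{mn}
  \sum_{\mu:\,\mu_n\ge\lambda\eps^2}q^{|\mu|}d_m(\mu)d_n(\mu).
\end{equation}
The right side depends on neither the mean nor the covariance of $A$.

\medskip\noindent\emph{Step 4: the limit.}
The ordered eigenvalues $x_1\ge\dots\ge x_n\ge0$ of $G^*G$ have the joint
density \cite{James,Ede}
\[
  f(x)=C_{m,n}\prod_{i<j}(x_i-x_j)^2\prod_{i=1}^nx_i^{m-n}e^{-x_i},
  \qquad C_{m,n}^{-1}=\prod_{i=1}^n(m-i)!\,(n-i)!\,.
\]
In Weyl's formula the factors with $i>n$ equal one. Dropping the term $j-i$
from the numerators of the other factors gives
\[
  d_m(\mu)d_n(\mu)\ge
  C_{m,n}\prod_{i<j\le n}(\mu_i-\mu_j)^2\prod_{i=1}^n\mu_i^{m-n}.
\]
The right side is homogeneous in $\mu$ of degree $mn-n$. Also
$1-q=q/\lambda$ and $q\ge e^{-1/\lambda}$. So the expression under the
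$\limsup$ in \eqref{part} is at least
\[
  q^{mn}\,\lambda^{-n}\sum_{\mu:\,\mu_n\ge\lambda\eps^2}f(\mu/\lambda).
\]
Here $q^{mn}\to1$, and the remaining factor is a Riemann sum of a nonnegative
continuous function. By Fatou's lemma, its lower limit is at least
\[
  \int_{x_1>\dots>x_n>\eps^2}f(x)\,dx=\P(s(G)>\eps).
\]
This gives \eqref{goal}. If $m=n$, the substitution $x_i\mapsto x_i+\eps^2$
shows that the last integral equals $e^{-n\eps^2}$. The proof of
Theorem \ref{main} is complete.

\subsection{Proof of Remark \ref{nec}.}

For $\kappa>0$ the upper bound is Theorem \ref{main} applied to
$\kappa^{-1/2}(A+M)$. For the lower bound we may assume that $A$ is centered.
Take unit vectors $u,v$ with $\sigma^2(u,v)=\kappa$. Let $M_0$ map $v$ to $0$
and map $v^\perp$ isometrically onto $u^\perp$. As $t\to\infty$, the $n-1$
largest singular values of $A+tM_0$ are $t+O(1)$, and
$t^{1-n}|\det(A+tM_0)|\to|u^*Av|$. Hence $s(A+tM_0)\to|u^*Av|$. So the supremum
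is at least $\P(|u^*Av|<\eps)=1-e^{-\eps^2/\kappa}$.

\subsection{Proof of Theorem \ref{det}.}

\begin{lem}\label{poly}
Let $\beta\in\{1,2\}$, and let $p$ be a complex polynomial in one variable, of
degree at most $n$, with $p(0)=0$. Put
\[
  J(p)=\beta\int_0^\infty|p(r)|^\beta\,\mathbf 1\{|p(r)|\le1\}\,\frac{dr}r .
\]
Then $J(p)\le5\log(9n)$ and $\limsup_{\eps\to0}J(p/\eps)\le1$.
\end{lem}

\begin{proof}
We may assume that $p\not\equiv0$. Write $\ell(E)=\int_Edr/r$, and consider the
nonempty compact set $E=\{r>0:e^{-1}\le|p(r)|\le1\}$. We claim that
\begin{equation}\label{logm}
  \ell(E)\le2+2\log(2n+1).
\end{equation}
Put
\[
  r_0=\min E,\qquad Q(y)=\frac{p(r_0+y)}{r_0+y},\qquad
  E'=\{r-r_0:\ r\in E,\ r\ge e^2r_0\}.
\]
Then $b:=\ell(E')\ge\ell(E)-2$, so we may assume that $b>0$. The function $Q$
is a polynomial of degree less than $n$, and
\begin{equation}\label{Q0}
  |Q(0)|\ge\frac1{er_0}\ge e\max_{E'}|Q| .
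\end{equation}

Let $\mathcal T$ be the Chebyshev polynomial of degree $n$ for the interval
$[1,e^b]$. It takes the values $\pm1$ alternately at points
$1=y_0<\dots<y_n=e^b$. Choose $x_0<\dots<x_n$ in $E'$ with
$\ell(E'\cap(0,x_i])=\log y_i$. Then $x_j/x_i\ge y_j/y_i$ for $i<j$, and hence
$|1-x_i/x_j|\ge|1-y_i/y_j|$ for all $i\ne j$. Interpolate $Q$ at the points
$x_i$ and $\mathcal T$ at the points $y_i$. By \eqref{Q0} and Lagrange's
formula,
\[
  e\le\sum_i\prod_{j\ne i}\Big|1-\frac{x_i}{x_j}\Big|^{-1}
  \le\sum_i\prod_{j\ne i}\Big|1-\frac{y_i}{y_j}\Big|^{-1}=|\mathcal T(0)|.
\]
On the other hand,
\[
  |\mathcal T(0)|\le\Big(\frac{e^{b/2}+1}{e^{b/2}-1}\Big)^n
  \le\exp\Big(\frac{2n}{e^{b/2}-1}\Big).
\]
Thus $e^{b/2}\le2n+1$, which proves \eqref{logm}. The right side of
\eqref{logm} is at most $2\log(9n)$. Applying \eqref{logm} to $e^jp$ for
$j=0,1,\dots$, we get
\[
  J(p)\le2\log(9n)\,\beta\sum_{j\ge0}e^{-\beta j}\le5\log(9n).
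\]

For the second assertion, write $|p(r)|\sim ar^k$ as $r\to0$, with $a>0$ and
$k\ge1$. Given $\tau>1$, choose $\delta>0$ such that
$\tau^{-1}ar^k\le|p(r)|\le\tau ar^k$ on $(0,\delta)$. This interval contributes
at most $\tau^{2\beta}/k$ to $J(p/\eps)$. The rest of the half-line contributes
at most $\beta\,\ell(\{r\ge\delta:|p(r)|\le\eps\})$, which tends to $0$ with
$\eps$. It remains to let $\tau\to1$.
\end{proof}

\noindent\emph{Proof of} (a). First we check that $\det A\ne0$ almost surely.
Otherwise the polynomial $\det A(z)$ vanishes identically. Choose $z$ at which
$A(z)$ has its maximal rank $r<n$. In suitable orthonormal bases,
$A(z)=\mathrm{diag}(D,0)$ with $D$ invertible of size $r$. Let $u,v$ be the
$(r+1)$-th vectors of these bases. By \eqref{H} there is $h$ with
$u^*L(h)v\ne0$. The leading minor of order $r+1$ of $A(z+th)$ equals
$t\,u^*L(h)v\,\det D+O(t^2)$. This contradicts the maximality of $r$.

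Let $dv$ be the uniform probability measure on the unit sphere $S$ of $\K^n$.
For invertible $M$, computing the volume of $\{x:|Mx|\le1\}$ in polar
coordinates gives $\int_S|Mv|^{-\beta n}dv=|\det M|^{-\beta}$. Therefore
\begin{equation}\label{sph}
  \P(|\det A|\le\eps)=\int_S\E\Big(|Av|^{-\beta n}\,|\det A|^\beta\,
  \mathbf 1\{|\det A|\le\eps\}\Big)\,dv .
\end{equation}

Fix $v$, and put $Y=Av=Bv+RZ$ and $\widetilde A=A-L(T_vY)$. The matrix
$\widetilde A$ is a function of $(I-T_vR)Z$, so it is independent of $Y$. By
\eqref{T}, $\widetilde Av=0$. Hence, for $\theta\in S$,
\[
  p_{v,\theta}(r)=\det\big(\widetilde A+rL(T_v\theta)\big)
\]
is a polynomial of degree at most $n$ which vanishes at $r=0$. It equals
$\det A$ when $Y=r\theta$.

The covariance of $Y$ is at least $I$. So its density is at most
$(2\pi)^{-n/2}$ in the real case and at most $\pi^{-n}$ in the complex case.
In both cases the product of this bound and the surface area of $S$ equals
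$\beta c_n$. Integrating over $Y=r\theta$ in polar coordinates, we obtain from
\eqref{sph}
\[
  \P(|\det A|\le\eps)\le
  c_n\eps^\beta\int_S\int_S\E\,J(p_{v,\theta}/\eps)\,d\theta\,dv .
\]
Now (a) follows from Lemma \ref{poly}. Since $J$ is bounded, the same lemma and
the reverse Fatou lemma also give
\begin{equation}\label{asym}
  \limsup_{\eps\to0}\eps^{-\beta}\,\P(|\det A|\le\eps)\le c_n .
\end{equation}

\noindent\emph{Proof of} (b). We use the following theorem of Berndtsson
\cite{Bern}. If $\varphi(\zeta,z)$ is plurisubharmonic on $\C\times\C^N$ and
$\varphi(\zeta,e^{i\theta}z)=\varphi(\zeta,z)$ for all real $\theta$, then
$-\log\int e^{-\varphi(\zeta,z)}dz$ is subharmonic in $\zeta$.

Since $A$ is centered, $F(z)=\det A(z)$ is a nonzero homogeneous polynomial of
degree $n$. So the theorem applies, for each $\tau>0$, to
\[
  \varphi(\zeta,z)=|z|^2+\tau\max\big(\log|F(z)|-\mathrm{Re}\,\zeta,\ 0\big).
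\]
A subharmonic function of $\mathrm{Re}\,\zeta$ alone is convex. Letting
$\tau\to\infty$, we conclude that
\[
  g(x)=\log\P\big(|F(Z)|\le e^x\big)-2x
\]
is concave on $\R$.

Next, $g$ is bounded below as $x\to-\infty$. Indeed, after a unitary change of
variables, $F$ contains the monomial $z_1^n$. For $(z_2,\dots,z_N)$ in the unit
ball, $F$ then has a root $z_1$ in a fixed bounded set. As $F$ is Lipschitz on
bounded sets, $|F|\le\eps$ on a disc of radius $c\eps$ around this root, for
all $\eps\le1$. By Fubini's theorem, $\P(|F(Z)|\le\eps)\ge c'\eps^2$ for
$\eps\le1$. Here $c,c'>0$ depend only on $F$.

A concave function which is bounded below near $-\infty$ is nonincreasing.
Hence \eqref{asym} gives $g(x)\le\log c_n$ for all $x$. This is (b).

\subsection{Proof of Theorem \ref{weg}.}

Put $U_\eps(M)=\log\det(MM^*+\eps^2I)$. Let $M=\sum_js_ju_jv_j^*$ be a singular
value decomposition, and put $a_j=\eps/(s_j^2+\eps^2)$. For a fixed matrix $E$,
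differentiation at $\zeta=0$ gives
\begin{align}
  \partial_\zeta U_\eps(M+\zeta E)
   &=\tr\big[M^*(MM^*+\eps^2I)^{-1}E\big]
    =\sum_j\frac{s_j}{s_j^2+\eps^2}\,u_j^*Ev_j,\label{d1}\\
  \partial_\zeta\partial_{\bar\zeta}U_\eps(M+\zeta E)
   &=\eps^2\tr\big[(MM^*+\eps^2I)^{-1}E(M^*M+\eps^2I)^{-1}E^*\big]\notag\\
   &=\sum_{i,j}a_ia_j|u_i^*Ev_j|^2 .\label{d2}
\end{align}
For fixed $\eps>0$, the first and second derivatives of $U_\eps$ are bounded.

Let $\Phi(z)=U_\eps(A(z))$. By \eqref{d2}, $\Phi$ is plurisubharmonic. By
\eqref{d2} and \eqref{H},
\begin{equation}\label{levi}
  \sum_k\partial_{z_k}\partial_{\bar z_k}\Phi
  =\sum_{i,j}a_ia_j\,\sigma^2(u_i,v_j)\ge\Big(\sum_ja_j\Big)^2 .
\end{equation}
Put $\psi(x)=\E\Phi(e^xZ)$ for real $x$. Gaussian integration by parts gives
\begin{equation}\label{ibp}
  \E\sum_k\partial_{z_k}\partial_{\bar z_k}\Phi(Z)
  =\mathrm{Re}\,\E\sum_kZ_k\,\partial_{z_k}\Phi(Z)=\tfrac12\psi'(0).
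\end{equation}
The function $\zeta\mapsto\E\Phi(e^\zeta Z)$ is subharmonic, and by circular
symmetry it depends only on $\mathrm{Re}\,\zeta$. So $\psi$ is convex. Since
$A(z)$ is affine in $z$, we also have $\psi(x)\le2nx+O(1)$ as $x\to\infty$.
Therefore $\psi'(0)\le2n$. Together with \eqref{levi} and \eqref{ibp}, this
proves the first inequality. The second follows because $a_j\ge1/(2\eps)$
whenever $s_j\le\eps$.

\subsection{Proof of Corollary \ref{circ}.}

Write $A=A^{(n)}$, and take $G$ independent of $A$. Fix $w\in\C$ and put
$B=-w\sqrt n\,I$. The circular law holds for $G$, and the expected squared
Hilbert--Schmidt norms of $A$ and $G$ are $O(n^2)$. By the replacement
principle of Tao and Vu \cite[Theorem 2.1]{TV}, it is then enough to show that,
for almost every $w$,
\begin{equation}\label{repl}
  n^{-1}\big(U_0(B+A)-U_0(B+G)\big)\longrightarrow0\quad\text{in probability}.
\end{equation}
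We prove this for every $w$. Fix $t>0$ and put $\eps=t\sqrt n$. If $M$ is
either $B+A$ or $B+G$, then Theorem \ref{weg} gives
\begin{equation}\label{reg}
  \E|U_\eps(M)-U_0(M)|
  =2\int_0^\eps\E\sum_j\frac{\eta}{s_j^2+\eta^2}\,d\eta\le2tn .
\end{equation}

Let $D=\E\|A\|_{HS}^2-n^2$, so that $D=o(n^2)$ by assumption. For any
orthonormal bases $(u_i)$ and $(v_j)$, the numbers $\sigma^2(u_i,v_j)-1$ are
nonnegative and their sum is $D$. Put $M_\tau=B+\sqrt\tau A+\sqrt{1-\tau}\,G$
for $0\le\tau\le1$. By Gaussian integration by parts and \eqref{d2},
\[
  \frac{d}{d\tau}\E U_\eps(M_\tau)
  =\E\sum_{i,j}a_ia_j\big(\sigma^2(u_i,v_j)-1\big),
\]
where $a_i,u_i,v_i$ belong to $M_\tau$. Since $0<a_i\le1/\eps$, it follows that
\[
  0\le\E U_\eps(B+A)-\E U_\eps(B+G)\le D/\eps^2=o(n).
\]
The Gaussian Poincar\'e inequality, \eqref{d1} and the Cauchy--Schwarz
inequality give
\[
  \Var U_\eps(B+A)\le2\cdot\frac{n}{4\eps^2}\,\E\sum_j\sigma^2(u_j,v_j)
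  \le\frac{n+D}{2t^2}=o(n^2),
\]
and the same bound holds for $G$. Combining these estimates with \eqref{reg},
we get
\[
  \limsup_{n\to\infty}n^{-1}\E|U_0(B+A)-U_0(B+G)|\le4t .
\]
Since $t$ is arbitrary, \eqref{repl} follows.

\subsection{Proof of Remark \ref{real}.}

The function $F(z)=\min(s(A(z)),\eps)$ is Lipschitz on $\R^N$, and so it is
differentiable almost everywhere. Take $v$ and $h$ as in Step 2 above. Then
$|h|\le s(A(z))$, and $s(A(z+th))\le(1-t)s(A(z))$ for $0\le t\le1$. Hence
$|\nabla F(z)|\ge1$ for almost every $z$ with $0<s(A(z))<\eps$. We saw in the
proof of Theorem \ref{det} that $s(A)>0$ almost surely. Therefore
\[
  \P(s(A)<\eps)\le\E|\nabla F(Z)| .
\]

Let $Z'$ be an independent copy of $Z$, and put $Z_t=Z\cos t+Z'\sin t$. For
each $t$, the vectors $Z_t$ and $dZ_t/dt$ are independent and standard. So the
expected total variation of $t\mapsto F(Z_t)$ on $[0,2\pi]$ equals
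$2\pi\sqrt{2/\pi}\,\E|\nabla F(Z)|$.

If $y>0$ is not a singular value of $A(Z)$, then
$\det(A(Z_t)^TA(Z_t)-y^2I)$ is a nonzero trigonometric polynomial in $t$ of
degree at most $2n$. It has at most $4n$ zeros in a period. Thus $F(Z_t)$ takes
almost every value in $(0,\eps)$ at most $4n$ times, and its total variation is
at most $4n\eps$. It follows that $\P(s(A)<\eps)\le\sqrt{2/\pi}\,n\eps$ for
every $\eps>0$, which implies the assertion.

\begin{thebibliography}{99}
\small

\bibitem{AGLPT} R.~Adamczak, O.~Gu\'edon, A.~Litvak, A.~Pajor,
N.~Tomczak-Jaegermann, Condition number of a square matrix with i.i.d.\ columns
drawn from a convex body, \emph{Proc. Amer. Math. Soc.} 140 (2012).

\bibitem{AK} J.~Alt, T.~Kr\"uger, Inhomogeneous circular law for correlated
matrices, \emph{J. Funct. Anal.} 281 (2021).

\bibitem{BKMS} J.~Banks, A.~Kulkarni, S.~Mukherjee, N.~Srivastava, Gaussian
regularization of the pseudospectrum and Davies' conjecture, \emph{Comm. Pure
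Appl. Math.} 74 (2021).

\bibitem{Berman} R.~Berman, Bergman kernels and equilibrium measures for ample
line bundles, arXiv preprint (2007).

\bibitem{Bern} B.~Berndtsson, Prekopa's theorem and Kiselman's minimum
principle for plurisubharmonic functions, \emph{Math. Ann.} 312 (1998).

\bibitem{BV} I.~S.~Borisov, N.~V.~Volodko, Asymptotic expansions for the
distributions of canonical $V$-statistics of third order, \emph{Theory Probab.
Appl.} 60 (2016).

\bibitem{CP} E.~J.~Cand\`es, Y.~Plan, Tight oracle inequalities for low-rank
matrix recovery from a minimal number of noisy random measurements, \emph{IEEE
Trans. Inform. Theory} 57 (2011).

\bibitem{DEP} C.~De~Concini, D.~Eisenbud, C.~Procesi, Young diagrams and
determinantal varieties, \emph{Invent. Math.} 56 (1980).

\bibitem{Dem} J.~W.~Demmel, The probability that a numerical analysis problem
is difficult, \emph{Math. Comp.} 50 (1988).

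\bibitem{Ede} A.~Edelman, Eigenvalues and condition numbers of random matrices,
\emph{SIAM J. Matrix Anal. Appl.} 9 (1988).

\bibitem{Eis} D.~Eisenbud, Linear sections of determinantal varieties,
\emph{Amer. J. Math.} 110 (1988).

\bibitem{GKP} A.~Glazyrin, R.~Karasev, A.~Polyanskii, Covering by planks and
avoiding zeros of polynomials, \emph{Int. Math. Res. Not.} (2023).

\bibitem{Gor} Y.~Gordon, Some inequalities for Gaussian processes and
applications, \emph{Israel J. Math.} 50 (1985).

\bibitem{Gray} A.~Gray, \emph{Tubes}, 2nd ed., Birkh\"auser, 2004.

\bibitem{Han} Y.~Han, Brown measure convergence for the spectrum of polynomials
in Ginibre matrices, arXiv:2606.01664.

\bibitem{HSW} X.~Hu, Z.~Song, X.~Wu, Least singular values of Gaussian matrices
with deterministic shifts, arXiv:2610.27008.

\bibitem{James} A.~T.~James, Distributions of matrix variates and latent roots
derived from normal samples, \emph{Ann. Math. Statist.} 35 (1964).

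\bibitem{Joh} K.~Johansson, Shape fluctuations and random matrices,
\emph{Comm. Math. Phys.} 209 (2000).

\bibitem{Kane} D.~M.~Kane, The Gaussian surface area and noise sensitivity of
degree-$d$ polynomial threshold functions, \emph{Comput. Complexity} 20 (2011).

\bibitem{Kla} B.~Klartag, Eldan's stochastic localization and tubular
neighborhoods of complex-analytic sets, \emph{J. Geom. Anal.} 28 (2018).

\bibitem{RS} J.~Ross, M.~Singer, Asymptotics of partial density functions for
divisors, \emph{J. Geom. Anal.} 27 (2017).

\bibitem{SST} A.~Sankar, D.~A.~Spielman, S.-H.~Teng, Smoothed analysis of the
condition numbers and growth factors of matrices, \emph{SIAM J. Matrix Anal.
Appl.} 28 (2006).

\bibitem{Sid} Z.~\v{S}id\'ak, Rectangular confidence regions for the means of
multivariate normal distributions, \emph{J. Amer. Statist. Assoc.} 62 (1967).

\bibitem{Sni} P.~\'Sniady, Random regularization of Brown spectral measure,
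\emph{J. Funct. Anal.} 193 (2002).

\bibitem{TV} T.~Tao, V.~Vu, Random matrices: universality of ESDs and the
circular law (with an appendix by M.~Krishnapur), \emph{Ann. Probab.} 38
(2010).

\bibitem{Vol} N.~V.~Volodko, Small deviations of the determinants of random
matrices with Gaussian entries, arXiv preprint (2012).

\end{thebibliography}

\end{document}
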